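# Min-Sum k-Clustering: An Approximation Scheme in Doubling Metrics and a Factor-2 Barrier in General

Claude

*Autonomous unpublished manuscript*

**Abstract**

Min-Sum $k$-Clustering asks for a partition of $n$ points of a metric space into $k$ clusters that minimizes the sum of all intra-cluster distances. Anand, Charikar, Gao, Grandoni, Lee, Sharma and van Wijland recently gave the first constant approximation, with a factor of about $2\times10^9$. The best lower bound is 1.415. Even in the plane, a factor close to 1 was known only in quasi-polynomial time.

We give the first polynomial-time approximation scheme for metrics of bounded doubling dimension. It is randomized, uses exactly $k$ clusters, and achieves ratio $1+o(1)$ in time $n^{1+o(1)}$ for every $k$. The main ingredient is a decomposition whose cuts keep every optimal cluster open.

For general metrics, we show that the Exponential Time Hypothesis rules out every factor below 2. This constant becomes exact under resource augmentation: with $\beta k$ clusters, the best cost achievable in polynomial time is $(2\pm o_\beta(1))/\beta$ times the optimum for $k$ clusters.

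## 1 Introduction

An instance of *min-sum $k$-clustering* consists of a set $D$ of $n$ *clients*, a metric $d$ on $D$, and an integer $k<n$. For $C\subseteq D$, write $d(v,C)=\sum_{u\in C}d(v,u)$ and $\mathsf{cost}(C)=\sum_{v\in C}d(v,C)$. The task is to partition $D$ into $k$ *clusters* of least total cost. We call this least cost $\mathsf{opt}$. Splitting a cluster never increases the cost, so it suffices to find at most $k$ clusters.

The problem goes back to Sahni and Gonzalez [SG76]. Tree embeddings gave polylogarithmic factors [BCR01], and later $O(\log n)$ [BFSS19]. Anand et al. [ACG+26] recently obtained a randomized $(2.16\times10^9+\varepsilon)$-approximation. The problem is APX-hard [GI03], and NP-hard to approximate within 1.415 [CKL21].

A metric has *doubling dimension* at most $\tau$ if every ball can be covered by $2^\tau$ balls of half the radius. Normed spaces of fixed dimension are the main examples. For fixed $\tau$, Behsaz et al. [BFSS19] gave a constant approximation, and Naderi, Rezapour and Salavatipour [NRS24] an approximation scheme. Both take quasi-polynomial time.

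With a constant factor established, the next question is:

*How close to optimal can an efficient algorithm for Min-Sum $k$-Clustering get?*

We answer it for doubling metrics. Running times refer to a real RAM with constant-time distance queries.

**Theorem 1.** *Fix $\tau\ge1$. There is a randomized algorithm for min-sum $k$-clustering in doubling dimension at most $\tau$ that runs in expected time $n^{1+o(1)}$ for every $k$. With probability at least $0.9$, it returns $k$ clusters of cost at most*
$$\Big(1+O\big((\log n)^{-1/(2\tau+3)}\big)\Big)\cdot\mathsf{opt}.$$

Solving small instances by exhaustive search turns this into an approximation scheme whose exponent does not depend on the accuracy.

For general metrics we raise the lower bound to 2 under the Exponential Time Hypothesis (ETH).

**Theorem 2.** *Assume ETH, and fix $\beta\ge1$ and $\xi>0$. No polynomial-time algorithm always returns at most $\beta k$ clusters of cost at most $(2-\xi)\,\mathsf{opt}/\beta$, even if all nonzero distances are 1 or 2. In particular, there is no $(2-\xi)$-approximation.*

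Theorem 2 also covers randomized algorithms under randomized ETH. When distances are 1 or 2, any balanced partition is a 2-approximation, so the threshold for these metrics is exactly 2. For large $\beta$, the bound is asymptotically tight in all metrics.

**Theorem 3.** *For every sufficiently large constant $\beta$, a randomized polynomial-time algorithm returns, with high probability, at most $\beta k$ clusters of cost at most $\big(2+O(\frac{\log\beta}{\beta})\big)\,\mathsf{opt}/\beta$.*

We do not prove a matching upper bound for general metrics with exactly $k$ clusters. Whether the threshold there equals 2 remains open.

### 1.1 Further Related Work

For constant $k$, the problem has a 2-approximation [GH98] and an approximation scheme [VKKR03]. Recent work gives a scheme parameterized by $k$ [KLR+26], as well as dimension reduction and coresets [DK26].

Geometric approximation schemes for $k$-median began with the portal method of Arora, Raghavan and Rao [ARR98], which Talwar [Tal04] extended to doubling metrics. Kolliopoulos and Rao [KR07] let a Euclidean dissection depend on the optimal solution. Local search also gives approximation schemes [FRS16; CKM16]. Cohen-Addad, Feldmann and Saulpic [CFS21] reached near-linear time in doubling metrics.

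We use portals and rounded table entries as in this line of work. Sampling several radii for a cut, and letting the dynamic program choose among them, is an idea of Bartal, Gottlieb and Krauthgamer [BGK16].

### 1.2 Challenges in obtaining an approximation scheme

The portal method cuts the space recursively at random. Connections that leave a cell are routed through a few *portals*, and a dynamic program records what crosses each portal.

**Obstacle 1: the table is too large.** A connection of length $\ell$ is cut at scale $\Delta$ with probability about $\ell/\Delta$. With portal spacing $\eta\Delta$, it loses $\eta\ell$ in expectation at each of $\log n$ scales. This forces polylogarithmically many portals. The table must also distinguish logarithmically many cluster sizes.

**Obstacle 2: optimal clusters are hard to exchange.** For $k$-median, [CFS21] repair unlucky cuts by opening some extra centers and closing others. In min-sum clustering, a rerouted client pays its detour multiplied by the size of the receiving cluster. This failure of the triangle inequality is also the central difficulty in [ACG+26], where overcoming it costs a large constant.

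## 2 Overview of Our Approach

Fix an optimal partition $\mathsf{OPT}$. Let $C(v)$ be the cluster of $v$, and let $\ell(v)=d(v,C(v))/|C(v)|$. The *center* $c(C)$ is a client of $C$ minimizing $\ell$, and $r(C)=\ell(c(C))$. We write $c(v)$ for $c(C(v))$.

**Observation 4.** *For every client $v$ and all $C,C'\in\mathsf{OPT}$:*

1. $\sum_u|C(u)|\,\ell(u)=\mathsf{opt}$ *and* $|C|^2r(C)\le\mathsf{cost}(C)$.
2. $d(v,c(v))\le2\ell(v)$.
3. $|C(v)|\,\ell(v)\le|C'|\big(d(v,c(C'))+r(C')\big)$.

*Proof.* Item 1 is immediate. Averaging the triangle inequality over $C(v)$ gives $d(v,c(v))\le\ell(v)+r(C(v))$, and hence item 2. For item 3, moving $v$ to $C'$ cannot help, so $d(v,C(v))\le d(v,C')$. Now apply the triangle inequality through $c(C')$. □

### 2.1 The approximation scheme

**Idea 1: safe cuts.** At scale $\Delta$, divide a cell into small patches, and consider connections that are far shorter than a patch. Group them by patch and by rough cluster size. For almost every radius, the cut severs few connections of each group compared with the number it leaves on *either* side.

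A severed client can therefore join nearby clusters of similar size on its own side. No cluster is opened or closed, and no cluster grows noticeably. Each connection then needs accurate portals at only a few scales.

**Idea 2: few sizes need accuracy.** By Observation 4(3), a large cluster has no long connection near a much smaller tight cluster. So the connections that use the portals of one cell belong to clusters in a narrow window of sizes. Rerouted clients may need all sizes, but they are rare enough to be priced very roughly.

### 2.2 General metrics

Theorem 2 follows by a reduction from Densest $k$-Subgraph. We overlay many translated copies of the input graph. The translates of any large clique yield a cheap partition, while short cycles stay inside single copies, so the overlay creates no new dense sets. Theorem 3 starts from the solution of [ACG+26] and improves it greedily.

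### 2.3 Organization of the paper

Section 3 constructs the decomposition, and Section 4 proves Theorem 1. Sections 5 and 6 prove Theorems 2 and 3. Appendix A contains a routine preprocessing step.

## 3 Safe Decompositions

In Sections 3 and 4, $n$ is sufficiently large, hidden constants depend only on $\tau$, and $\log$ has base 2. We set
$$\varepsilon=(\log n)^{-\frac1{2\tau+3}},\quad \eta=\varepsilon^2,\quad W=2^{1/\varepsilon},\quad P=W^{3\tau+3},\quad K=2\cdot32^\tau,\quad L=\lceil8\log n\rceil .$$
Note that $W$ exceeds every fixed power of $\log n$, while $P=n^{o(1)}$ and $\log P=O(1/\varepsilon)$.

We use the standard packing bound: a set of diameter at most $\Delta$, whose points are pairwise more than $t\le\Delta$ apart, has at most $(4\Delta/t)^\tau$ points. A *$t$-net* is a maximal subset with this separation.

**Lemma 5.** *In expected time $O(n\log n)$, we can rescale $d$ so that $n^3\le\mathsf{opt}\le n^6$, and partition $D$ into* groups *of diameter at most $2^L$ so that every optimal cluster lies in one group.*

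The proof is in Appendix A.1.

### 3.1 Cells

A *cell* is a nonempty set $X$ together with a *level* $i\ge0$, such that $X$ has diameter at most $\Delta_X:=2^i$.

> **Algorithm 1 (Candidate cells).**
>
> **Initialization:** Each group is a cell of level $L$ and *penalty* 0.
>
> For every cell $X$ of level $i\ge1$:
>
> 1. Let the *pivot* $x$ be the first client of $X$. Draw fresh independent radii $\rho_0,\rho_1,\dots$ uniformly from $[\Delta_X/8,\Delta_X/4]$.
> 2. *Option $j$* cuts $X$ into an inner child $\{v\in X:d(x,v)\le\rho_j\}$ of level $i-1$, and an outer child of level $i$ containing the rest. An empty child is omitted. The penalty of both children is that of $X$ plus $j$.
>
> **Output:** The *candidate* cells, those of penalty at most $J=\lceil3\varepsilon\log n\rceil$.

Only candidates are built. The other cells exist for the analysis.

A *decomposition* starts from the groups and selects one option at every cell of positive level that it reaches. Along a path, the pivots of level $i$ are pairwise more than $2^i/8$ apart. Hence a path has at most $K/2$ cells of each level, and at most $H:=\lceil K(L+1)/2\rceil=O(\log n)$ cells in total.

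### 3.2 Safe radii

Fix a cell $X$ of positive level, with pivot $x$ and $\Delta=\Delta_X$. A client $v$ is *short at $X$* if $v,c(v)\in X$ and $\ell(v)\le\Delta/P$.

Using a $\Delta/(2W^3)$-net, partition $X$ into at most $(8W^3)^\tau$ *patches* of diameter at most $\Delta/W^3$. Two short clients belong to the same *crowd* if their centers lie in the same patch and their clusters have the same value of $\lfloor\log_W|C|\rfloor$.

Let $\lambda=2\Delta/P$. For a crowd $Z$ and a radius $\rho$, define
$$\begin{aligned}
\mathrm{in}(\rho)&=|\{v\in Z:d(x,c(v))\le\rho\}|,\\
\mathrm{out}(\rho)&=|Z|-\mathrm{in}(\rho),\\
\mathrm{near}(\rho)&=|\{v\in Z:|d(x,c(v))-\rho|\le\lambda\}|.
\end{aligned}$$
By Observation 4(2), the cut separates at most $\mathrm{near}(\rho)$ clients of $Z$ from their centers.

**Definition 6 (safe radii).** *A radius $\rho$ is* safe *for $X$ if every crowd satisfies*
$$\mathrm{near}(\rho)\le\min\{\mathrm{in}(\rho),\mathrm{out}(\rho)\}/W .$$

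**Lemma 7.** *A uniform radius in $[\Delta/8,\Delta/4]$ is unsafe with probability at most $1/W$.*

*Proof.* Fix a crowd. Let $t_1<\dots<t_m$ be radii, pairwise more than $2\lambda$ apart, with $\mathrm{near}(t_j)>\mathrm{in}(t_j)/W$. Then $\mathrm{in}(t_1+\lambda)\ge1$, and
$$\mathrm{in}(t_{j+1}+\lambda)\ \ge\ \mathrm{in}(t_j+\lambda)+\mathrm{near}(t_{j+1})\ \ge\ (1+1/W)\,\mathrm{in}(t_j+\lambda).$$
Thus $m=O(W\log n)$. Taking a maximal such family shows that the radii with $\mathrm{near}>\mathrm{in}/W$ are covered by $O(W\log n)$ intervals of length $4\lambda$. The argument for $\mathrm{out}$ is symmetric.

There are $O(W^{3\tau}\log n)$ crowds. So the unsafe radii have total measure
$$O(W^{3\tau+1}\log^2n\cdot\Delta/P)=O(\Delta\log^2n/W^2)\le\Delta/(8W).\qquad\square$$

The *reference decomposition* selects the first safe option at every cell. It depends on $\mathsf{OPT}$, so the algorithm does not know it.

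**Lemma 8.** *The following statements hold.*

1. *The reference decomposition separates $u$ and $v$ at a cell of level $i$ with probability at most $8K\,d(u,v)/2^i$. The same bound holds for later cuts, conditioned on all cuts above a cell containing both clients.*
2. *With probability $1-o(1)$, all cells of the reference decomposition are candidates.*
3. *Every client lies in $n^{o(1)}$ candidates.*

*Proof.* Given the cuts above $X$, the selected radius is uniform on a set of measure at least $\Delta_X/16$. The radii separating $u$ and $v$ have measure at most $d(u,v)$. Summing over at most $K/2$ cells gives item 1.

For the other items, note that $\binom{H+J}{J}=2^{O(\varepsilon\log(1/\varepsilon)\log n)}=n^{o(1)}$.

Follow the path of one client and expose the radii one at a time. Each is unsafe with conditional probability at most $1/W$. If the penalty exceeds $J$, then $J+1$ of the first $H+J$ radii are unsafe. This has probability at most $\binom{H+J}{J+1}W^{-J}\le n^{-3+o(1)}$. A union bound over the clients gives item 2.

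A candidate containing a given client is determined by at most $H$ option numbers with sum at most $J$. There are at most $(H+1)\binom{H+J}{J}$ such sequences, which gives item 3. □

## 4 The Approximation Scheme

### 4.1 Plans

Let $\delta=1/\log^2n$, and define the grid $\mathbb G=\{0\}\cup\{(1+\delta)^j/n:j\ge0\}$. A *size* is a power of $1+\varepsilon$ in $[1,4n]$. For a size $\sigma$, let $\hat\sigma$ be the least power of $W$ that is at least $\sigma$.

**Portals.** The *portals* of a cell $X$ form an $\eta\Delta_X$-net of $X$. A client starts at the nearest portal of its level-0 cell. When anything passes to a parent cell, it moves to the nearest portal there. Since a path has at most $K/2$ cells per level, the total displacement on reaching $X$ is at most $K\eta\Delta_X$.

**Templates.** A template describes a cluster by slots that clients will fill, possibly fractionally. A *template at $X$* has a size $\sigma$, a *fine* slot mass in $\mathbb G$ at each portal of $X$, and a *coarse* slot mass in $\mathbb G$ at one portal. Its total mass is at most $\sigma$. If $\nu(p)$ is its total mass at $p$, its *cost* is $\sum_{p,q}\nu(p)\nu(q)d(p,q)$.

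A fine slot currently at portal $q$ has *type* $(q,\sigma)$. A coarse slot has type $\hat\sigma$, with no position recorded. In a cell $Y$, matching one unit of client mass at portal $p$ to a slot has price
$$\mathrm{price}_Y(p,(q,\sigma))=2\sigma\big(d(p,q)+2K\eta\Delta_Y\big),\qquad \mathrm{price}_Y(p,\hat\sigma)=2\hat\sigma\Delta_Y .\tag{1}$$
Either price is at least $2\sigma$ times the distance between the client and the slot's original position.

**The skeleton.** Given a decomposition, attach to each cell $X$ one more child: the root of a complete binary tree of height $\lceil\log n\rceil$. Its nodes are the *stock nodes* of $X$, and they use the portals of $X$. Join the groups by a balanced binary tree. The resulting *skeleton* has depth $H'=O(\log n)$.

**Definition 9 (plans).** *A* plan *consists of a decomposition, at most one template at each stock leaf, and a* state *$(a,b,w)$ at each node, with all entries in $\mathbb G$. The vector $a$ records unmatched client mass by portal, $b$ records free slot mass by type, and $w$ records cost. We require:*

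1. *At a stock leaf, $a=0$, $b$ lists the masses of the template, and $w$ is at least its cost. A leaf with no template has state zero.*
2. *At every other stock node and every cell, let $\bar a,\bar b,\bar w$ be the sums of the children's states, moved to the current portals. At a level-0 cell, $\bar a$ counts its own clients instead. There is a real matrix $m\ge0$ such that, for all portals $p$ and types $\kappa$,*
$$\sum_\kappa m(p,\kappa)\ge\bar a(p)-a(p),\qquad \sum_pm(p,\kappa)\le\bar b(\kappa)-b(\kappa),\tag{2}$$
*and $w\ge\bar w+\sum_{p,\kappa}m(p,\kappa)\,\mathrm{price}(p,\kappa)$.*
3. *Every group has $a=0$. A node above the groups has only the entry $w$, which is at least the sum over its children.*
4. *In each state, the sizes of all fine types with $b>0$ are within a factor $4P$ of one another.*

*The* value *of the plan is $w$ at the root.*

### 4.2 Finding and rounding a plan

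**Lemma 10.** *From a plan with at most $k$ templates, we can sample in time $n^{1+o(1)}$ a partition into at most $k$ clusters whose expected cost is at most the value of the plan.*

*Proof.* We match clients to slots fractionally, from the leaves upward. The invariant is that the unmatched mass is at most $a$ and the free slot mass is at least $b$.

At a portal $p$, match the amounts $m(p,\cdot)$, scaled down if less client mass is waiting. Take mass proportionally from all clients waiting at $p$, and proportionally from all free slots of each type. By (2), the invariant is preserved. By condition 3, every client is eventually fully matched.

Fix a template with masses $\nu$ and size $\sigma$. Let $x(v,q)$ be the mass of $v$ matched to its slots with original position $q$. Then $\sum_vx(v,q)\le\nu(q)$, and the triangle inequality gives
$$\sum_{u,p,v,q}x(u,p)x(v,q)\,d(u,v)\ \le\ \sum_{p,q}\nu(p)\nu(q)\,d(p,q)+2\sigma\sum_{v,q}x(v,q)\,d(v,q).$$
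Let each client independently choose a template according to its fractions. The left side is then the expected cost of this template's cluster. By (1), the right sides sum to at most the value of the plan.

Because all matching is proportional, a client can sample its template by walking up until it is matched, and then down to a stock leaf. Each step takes polylogarithmic time. Only $O(n\log n)$ nodes have a client or a template below them. □

**Lemma 11.** *In time $n^{1+o(1)}$, we can find a plan of least value among those with at most $k$ templates, only candidate cells, and entries at most $n^7$, if one exists.*

*Proof.* A cell has $O(\varepsilon^{-2\tau})$ portals. The window in condition 4 contains $O(\varepsilon^{-1}\log P)=O(\varepsilon^{-2})$ sizes, and it has polylogarithmically many possible positions. There are $O(\varepsilon\log n)$ coarse types.

A state therefore has $O(\varepsilon^{-2\tau-2}+\varepsilon\log n)=O(\varepsilon\log n)$ relevant entries, each with $O(\log^3n)$ possible values. The number of states at a node is
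$$2^{O(\varepsilon\log n\log\log n)}=n^{o(1)}.$$
The same bound holds for templates.

For each candidate and each state, we compute the least number of templates that attains the state. We try every option and every tuple of child states, and test condition 2 by a linear program of polylogarithmic size. A stock tree needs just one table per height. The tree above the groups is handled in the same way.

By Lemma 8(3), the sizes of all candidates sum to $n^{1+o(1)}$. This also bounds the time to build them and to compute their portals greedily. □

### 4.3 A cheap plan

**Lemma 12.** *The reference decomposition has a plan with $k$ templates whose expected value is $(1+O(\varepsilon))\,\mathsf{opt}$.*

We first construct exact masses, and round them to the grid at the end.

**Homes.** For $C\in\mathsf{OPT}$, let $h(C)$ be the least $h\ge0$ with $2^h\ge r(C)/\varepsilon$. Lemma 5 gives $h(C)\le L$. The *home* of $C$ is the topmost cell of level $h(C)$ containing $c(C)$. We call $C$ *tiny* if $h(C)=0$. Otherwise, $2^{h(C)}<2r(C)/\varepsilon$.

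If some client of $C$ is short at $X$, then $r(C)\le\Delta_X/P$, so
$$2^{h(C)}\le\max\{1,\Delta_X/W^3\}<\Delta_X.\tag{3}$$
In that case the home of $C$ lies strictly below $X$.

The template of $C$ is placed at a stock leaf of its home. Its size $\sigma_C$ is the least size that is at least $(1+\varepsilon)|C|$. Its coarse slots lie at the portal nearest to $c(C)$.

**Slots.** A client $v$ is *stranded at $X$* if it is short at $X$ and the cut of $X$ separates it from $c(v)$. This happens at most once. We divide clients into pieces, and give each piece a slot of the same mass:

- If $v$ is stranded at $X$, split it equally among the members $u$ of its crowd whose center is on $v$'s side of the cut. Such members exist by safety. The piece for $u$ is a *guest* of $C(u)$ and receives a coarse slot there.
- If $v$ is not stranded and $C(v)$ is tiny, it receives a coarse slot of $C(v)$.
- Otherwise, $v$ receives a fine slot of $C(v)$ at the portal nearest to $\pi(v)$. Here $\pi(v)=v$ if $v$ lies in the home of $C(v)$, and $\pi(v)=c(v)$ if not.

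A piece of $v$ with a slot in $C$ is matched at its *meeting cell*. This is the lowest cell containing $v$ among the home of $C$ and its ancestors.

Every piece has mass at least $1/n$. By safety, each cut sends mass at most $1/W$ to each crowd member. So the guest mass $g_C$ of $C$ always satisfies
$$g_C\le H|C|/W=o(\varepsilon)\,|C|.\tag{4}$$

**Claim 13.** *Suppose the homes of $C$ and $C'$ are at or below $X$, and some fine slot of $C$ is matched at or above $X$. Then $|C|\le2P|C'|$.*

*Proof.* Let the slot belong to $v\in C$, with meeting cell $Y$. If $Y$ is the home of $C$, then $\Delta_Y<2\ell(v)/\varepsilon$. Otherwise, the cut of $Y$ separates $v$ from $c(v)$ without stranding it. In both cases,
$$\Delta_Y<P\,\ell(v).\tag{5}$$
Both $v$ and $c(C')$ lie in $Y$, and $r(C')\le2^{h(C')}\le\Delta_Y$. Observation 4(3) now gives $|C|\,\ell(v)\le2|C'|\Delta_Y$, and (5) finishes the proof. □

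**Claim 14.** *The template costs and the prices of all pieces sum to $(1+O(\varepsilon))\,\mathsf{opt}$ in expectation.*

*Proof.* A fine piece $v\in C$ with meeting cell $Y$ has price at most
$$2\sigma_C\,d(v,\pi(v))+8K\sigma_C\,\eta\Delta_Y.\tag{6}$$
We bound four contributions.

*Templates and the first term of (6).* Let $C$ be a cluster that is not tiny. Write $c=c(C)$ and $r=r(C)$, and let $F$ be the set of its clients outside its home. Set $\pi(v)=c$ for all $v\in F$, including the stranded ones.

For $u,v\in C$, consider the quantity $d(u,\pi(u))+d(\pi(u),\pi(v))+d(\pi(v),v)$:

- If $u,v\notin F$, it equals $d(u,v)$.
- If only $v$ is in $F$, it is at most $d(u,v)+2d(u,c)$.
- If $u,v\in F$, it equals $d(u,c)+d(v,c)$.

Summing over ordered pairs and using $d(c,C)=|C|r$, we obtain
$$\sum_{u,v\in C}d(\pi(u),\pi(v))+2|C|\sum_{v\in C}d(v,\pi(v))\le\mathsf{cost}(C)+4|F||C|r.$$
By Lemma 8(1),
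$$\mathbb E|F|\le\sum_{v\in C}\sum_{i>h(C)}\frac{8K\,d(v,c)}{2^i}\le8K\varepsilon|C|.$$
Guest slots at $c$ add at most $2g_C|C|r$. Moving all slots to portals adds $O(|C|^2\eta2^{h(C)})=O(\varepsilon|C|^2r)$. Finally, $\sigma_C\le(1+\varepsilon)^2|C|$ and $|C|^2r\le\mathsf{cost}(C)$. The expected contribution is therefore $(1+O(\varepsilon))\,\mathsf{cost}(C)$.

*The second term of (6).* Either $\Delta_Y\le2\ell(v)/\varepsilon$, or, by (5), $v$ is separated from $c(v)$ at a level $i$ with $\ell(v)<2^i<P\ell(v)$. There are $O(\log P)=O(1/\varepsilon)$ such levels. By Lemma 8(1), each adds $O(\ell(v))$ to the expectation of $\Delta_Y$.

The expected contribution of $v$ is thus $O(|C(v)|\,\eta\,\ell(v)/\varepsilon)$. These contributions sum to $O(\varepsilon)\,\mathsf{opt}$.

*Guests.* A client $v$ is stranded at level $i$ with probability $O(\ell(v)/2^i)$. Condition on the cut that strands it and on all cuts above. Consider a piece of $v$ sent to $C'$.

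We have $|C'|\le W|C(v)|$, so $\hat\sigma_{C'}\le2W^2|C(v)|$. The centers $c(v)$ and $c(C')$ share a patch, so $d(v,c(C'))\le2\cdot2^i/W^3$. Moreover, $v$ and $c(C')$ lie in the same child.

The meeting cell is either the home of $C'$ or a later cell whose cut separates $v$ from $c(C')$. By (3) and Lemma 8(1), its expected scale is at most $1+O(L2^i/W^3)$. The total expected price of $v$'s guest pieces is therefore
$$O\big(W^2|C(v)|\big)+O\big(L^2|C(v)|\,\ell(v)/W\big).$$
Summing over $v$ gives $O(W^2n^2+L^2\mathsf{opt}/W)$. This is $o(\varepsilon)\,\mathsf{opt}$, because $\mathsf{opt}\ge n^3$.

*Tiny clusters.* Their templates have all mass at one portal, and so have cost zero. For a client $v$ of a tiny cluster $C$ that keeps its slot there, the meeting cell contributes expected scale at most $1+O(L\,d(v,c(C)))$. Since $d(c(C),C)\le\varepsilon|C|$, these prices sum to $O(WLn^2)=o(\varepsilon)\,\mathsf{opt}$. □

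*Proof of Lemma 12.* At each node, let $a^*$ and $b^*$ be the client mass and slot mass that originate in its subtree and are matched strictly above it. Let $m^*$ be the mass matched at the node. These values satisfy (2) with equality. Each nonzero value is at least $1/n$, so rounding it up to $\mathbb G$ multiplies it by at most $1+\delta$.

Let $\Gamma=(1+\delta)^{H'}=1+O(1/\log n)$. At a node of depth $t$, put $\gamma=(1+\delta)^{H'-t}$. Let $a$ be $\gamma a^*$ rounded up, let $b$ be $(\Gamma^2/\gamma)b^*$ rounded up, and let $m=\gamma m^*$. At stock leaves, $b$ defines the final templates.

The children of the node use $\gamma/(1+\delta)$ in place of $\gamma$. Hence
$$\bar a-a\le\gamma(\bar a^*-a^*),\qquad \bar b-b\ge(1+\delta)\frac{\Gamma^2}{\gamma}(\bar b^*-b^*)\ge\gamma(\bar b^*-b^*),$$
and (2) holds. By (4), each template still has mass at most $(1+\varepsilon)|C|\le\sigma_C$. Rounding preserves zeros, so condition 3 holds at the groups, and Claim 13 gives condition 4.

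Choose each $w$ as the least permitted grid value. All rounding multiplies the total in Claim 14 by $1+O(1/\log n)$, and adds at most $1/n$ at each of $O(n\log n)$ nodes. □

### 4.4 Proof of Theorem 1

Run Lemma 5 and Algorithm 1, find a plan by Lemma 11, and round it by Lemma 10. If there is no plan, return any partition. The expected time is $n^{1+o(1)}$.

Let $Q$ be the value of the plan from Lemma 12. By Lemma 10, $Q\ge\mathsf{opt}$ always holds. Markov's inequality, applied to $Q-\mathsf{opt}$, gives $Q\le(1+O(\varepsilon))\,\mathsf{opt}$ with probability at least $0.97$. In that event, all entries of the plan are at most $n^7$. By Lemma 8(2), the plan uses only candidates with probability $1-o(1)$.

When both events hold, the algorithm finds a plan of value at most $Q$. The sampled partition also costs at least $\mathsf{opt}$. A second application of Markov's inequality bounds its cost by $(1+O(\varepsilon))\,\mathsf{opt}$ with probability at least $0.97$. □

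## 5 The Factor-2 Lower Bound

We use the following theorem of Manurangsi.

**Theorem 15 ([Man17]).** *Assume ETH. For some constant $c>0$, no polynomial-time algorithm, given a graph $G$ on $N$ vertices and an integer $\kappa$, distinguishes between the following cases:*

- *(Yes) $G$ has a clique on $\kappa$ vertices.*
- *(No) Every set of $\kappa$ vertices spans at most $\theta\binom\kappa2$ edges, where $\theta=N^{-1/(\log\log N)^c}$.*

Fix a small constant $\zeta>0$. We may assume that $\kappa$, and hence $N$, exceeds any given constant, since otherwise exhaustive search takes polynomial time.

### 5.1 The construction

We need a group with no short relations. We obtain one by the argument of Margulis [Mar82].

**Lemma 16.** *In time $N^{O(1)}$, we can list a finite group $\mathcal G$ with elements $g_1,\dots,g_N$ such that no nonempty reduced word of length at most 8 in the $g_v^{\pm1}$ equals the identity.*

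*Proof.* The matrices $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group [San47]. Hence the conjugates $g_v=A^vBA^{-v}$ satisfy no nontrivial relation. Their entries are $O(N^2)$.

A word as in the statement is therefore a non-identity integer matrix with entries $O(N^{16})$. Take $\mathcal G=\mathrm{SL}_2(\mathbb Z/q\mathbb Z)$ for a sufficiently large $q=O(N^{16})$. □

Let $s$ be a power of two in $(\zeta\kappa/2,\zeta\kappa]$. Take a pairwise independent family of $O(N^2)$ colorings $\chi:V(G)\to[s]$. We build one instance for each $\chi$.

The clients are $D=[s]\times\mathcal G$, and $k=|\mathcal G|$, so $n=sk$. For each $t\in\mathcal G$, place a *copy* of $G$ using the injection
$$\varphi_t(v)=(\chi(v),\,t g_v).$$
Let $G^*$ be the union of the copies. Distinct clients are at distance 1 if they are adjacent in $G^*$, and at distance 2 otherwise. This defines a metric.

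**Lemma 17.** *Every edge of $G^*$ belongs to exactly one copy. The four edges of any 4-cycle belong to the same copy.*

*Proof.* Suppose either statement fails. In the case of a 4-cycle, merge consecutive edges that belong to the same copy. We obtain copies $t_1,\dots,t_j$ and distinct clients $p_1,\dots,p_j$, where $2\le j\le4$. With indices taken cyclically, they satisfy
$$t_i\ne t_{i+1},\qquad p_i=\varphi_{t_i}(u_i)=\varphi_{t_{i+1}}(v_i).$$
We have $u_i\ne v_i$ because $t_i\neq t_{i+1}$, and $v_i\ne u_{i+1}$ because $p_i\neq p_{i+1}$. Thus $\prod_ig_{u_i}g_{v_i}^{-1}$ is a reduced word of length at most 8. It equals $\prod_it_i^{-1}t_{i+1}=1$, contradicting Lemma 16. □

### 5.2 Completeness and soundness

**Lemma 18.** *In the Yes case, some coloring gives $\mathsf{opt}\le(1+2\zeta)n^2/k$.*

*Proof.* By Chebyshev's inequality, the clique misses a given color with probability at most $s/\kappa\le\zeta$. So for some $\chi$, it misses at most $\zeta s$ colors.

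For each color $a$ that the clique meets, choose a clique vertex $v$ of that color and put $y_a=g_v$. Put $y_a=1$ for the other colors. The $k$ sets $\{(a,ty_a):a\in[s]\}$, for $t\in\mathcal G$, partition $D$. In each set, only the at most $2\zeta s^2$ ordered pairs involving a missed color can have distance 2. □

**Lemma 19.** *In the No case, for every coloring, every partition into at most $\beta k$ clusters costs at least $2(1-\zeta)^3n^2/(\beta k)$.*

*Proof.* Consider a cluster $Z$ with $m\ge\zeta s/\beta$ clients. Let it span $e$ edges of $G^*$, of which $e_t$ lie in copy $t$.

Any set of at most $m$ vertices of $G$ spans at most $\theta\max\{m,\kappa\}^2/2$ edges. This follows by extending the set to $\kappa$ vertices, or by averaging over its $\kappa$-subsets. Since $\kappa\le2\beta m/\zeta^2$, we get $2e_t\le\theta'm^2$, where $\theta'=4\beta^2\theta/\zeta^4$.

We count closed walks of length 4 in $G^*[Z]$. The largest adjacency eigenvalue is at least the average degree, so there are at least $(2e/m)^4$ such walks. At most $2m^3$ of them repeat a vertex. By Lemma 17, the number of the others is at most
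$$\sum_t(2e_t)^2\le\theta'm^2\cdot2e\le\theta'm^4 .$$
Hence $(2e/m^2)^4\le\theta'+2/m\le\zeta^4$ for large $\kappa$, and
$$\mathsf{cost}(Z)=2m(m-1)-2e\ge2(1-\zeta)m^2.$$
Clusters with fewer than $\zeta s/\beta$ clients contain at most $\zeta n$ clients in total. Applying the Cauchy–Schwarz inequality to the remaining clusters proves the lemma. □

*Proof of Theorem 2.* Choose $\zeta$ so that $(2-\xi)(1+2\zeta)<2(1-\zeta)^3$, and run the supposed algorithm for every coloring. By Lemmas 18 and 19, some output costs less than $2(1-\zeta)^3n^2/(\beta k)$ exactly in the Yes case. This contradicts Theorem 15. □

## 6 A Matching Bound with More Clusters

We prove Theorem 3. By Theorem 1 of [ACG+26] and independent repetition, we obtain with high probability a $k$-clustering of cost at most $A\cdot\mathsf{opt}$, for an absolute constant $A$. By trying $O(\beta)$ values, we may then assume that we know some $z\in[\mathsf{opt},(1+1/\beta)\mathsf{opt}]$. Put $f=2z/(\beta^2k)$.

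Following the size-weighted centers of [BCR01], call a pair $(c,\sigma)$ with $c\in D$ and $\beta\sigma\in[n]$ a *facility*. For a set $S$ of facilities, let
$$\Phi(S)=\sum_{v\in D}\ \min_{(c,\sigma)\in S}\Big(\frac f\sigma+2\sigma\,d(v,c)\Big).$$
Serving a cluster $C$ from its best center with $\sigma=|C|/\beta$ contributes at most $\beta f+2\,\mathsf{cost}(C)/\beta$. So $\mathsf{OPT}$ gives $k$ facilities with $\Phi\le4z/\beta$, and our initial clustering gives $k$ facilities with $\Phi\le(2+2A)z/\beta$.

**Greedy improvement.** We use the standard greedy method for supermodular minimization (see [LS17]). For $T=\lceil k\ln(A\beta)\rceil$ steps, add the facility that decreases $\Phi$ the most.

The joint decrease from the $k$ facilities of $\mathsf{OPT}$ is at most the sum of their individual decreases. Each step therefore multiplies any positive excess $\Phi-4z/\beta$ by at most $1-1/k$. We end with $\Phi\le(1+1/\beta)\,4z/\beta$.

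**Splitting.** Let $D_i$ be the set of clients served by facility $(c_i,\sigma_i)$. Put
$$V=\sum_i|D_i|/\sigma_i,\qquad E=\sum_i2\sigma_i\,d(c_i,D_i).$$
Since $\Phi=fV+E$, we have $VE\le\Phi^2/(4f)\le2kz(1+1/\beta)^2$.

Let $M=\beta k-k-T=(\beta-O(\log\beta))k$. Split each nonempty $D_i$ into $m_i=\lceil M|D_i|/(\sigma_iV)\rceil$ parts, placing each client in turn where it adds the least cost. This gives at most $M+k+T=\beta k$ clusters, of total cost at most
$$\sum_i\frac{\mathsf{cost}(D_i)}{m_i}\le\sum_i\frac{2|D_i|\,d(c_i,D_i)}{m_i}\le\frac{VE}{M}\le\Big(2+O\Big(\frac{\log\beta}\beta\Big)\Big)\frac{\mathsf{opt}}\beta .\qquad\square$$

## A Omitted Proofs

### A.1 Proof of Lemma 5

For fixed $\tau$, Har-Peled and Mendel [HM06] compute a 2-spanner with $O(n)$ edges in expected time $O(n\log n)$. This is a graph on $D$ whose shortest-path distances lie between $d$ and $2d$. Take its minimum spanning tree, and let $t$ be the length of the $k$-th longest tree edge.

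Deleting the $k-1$ longest edges leaves $k$ sets of diameter at most $nt$, so $\mathsf{opt}\le n^3t$.

Deleting the $k$ longest edges leaves $k+1$ sets. Every spanner path between two of them contains an edge of length at least $t$, so the sets are pairwise at least $t/2$ apart. Some optimal cluster meets two of them, which gives $\mathsf{opt}\ge t$.

Rescale so that $t=n^3$. The groups are the components left after deleting all tree edges longer than $2n^6$. Distinct groups are more than $n^6\ge\mathsf{opt}$ apart, so no optimal cluster meets two groups. Each group has diameter at most $2n^7\le2^L$. □
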